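\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{hyperref}

\newcommand{\VR}{\mathbf R}
\newcommand{\VC}{\mathbf C}
\newcommand{\VN}{\mathbf N}
\newcommand{\Dsf}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsb}{\bm\epsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fA}{\mathfrak A}
\newcommand{\sF}{\mathsf F}
\newcommand{\sg}{\mathsf g}
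\newcommand{\sj}{\mathsf j}
\newcommand{\sm}{\mathsf m}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Topological expansions of arbitrary order at conical points of interfaces and boundaries in linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
\noindent\textbf{Purpose - }Baumann and Sturm computed two topological derivatives of a functional combining compliance, gradient tracking and boundary tracking. They treated one inclusion inside a material phase and, in the plane, only the compliance. We extend their result to every order, every dimension $d\ge2$, and many inclusions that may lie on interfaces, boundaries, edges and corners.\newline
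\noindent\textbf{Design/methodology/approach - }The state and adjoint equations are treated as one symmetric system. The cost is expressed through its Green operator, which we expand by Mellin analysis.\newline
\noindent\textbf{Findings - }Let both elasticity tensors be positive definite and the data smooth near the inclusions. Then the cost has a complete expansion in powers and logarithms at all points where the geometry is a cone in a smooth chart. The inclusions are dilated in the chart and have arbitrary measurable shapes. For disjoint, uniformly smooth charts modelled on finitely many cones, the remainder estimate is independent of the number of inclusions. At smooth interface and boundary points the first $d$ terms are pure integer powers. At an edge, already the leading term can be a fractional power times a logarithm. For inclusions inside the phases we determine all logarithms and, for analytic data and small relative sizes, prove convergence.\newline
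\noindent\textbf{Originality/value - }For a polyhedral design in a Lipschitz polyhedron, with polyhedral boundary parts and smooth data, the result covers every point of the closed domain.\newline
\noindent\textbf{Keywords - }Topological derivative, elasticity, corner singularities, multiple inclusions.\newline
\noindent\textbf{Paper type - }Research paper.
\end{abstract}

\section{Introduction}

We study the following model problem of Baumann and Sturm \cite{BS}. Let $\Dsf\subset\VR^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma,\Gamma^m\subset\partial\Dsf$ be measurable, with $\Gamma$ of positive surface measure. Put $\Gamma^N=\partial\Dsf\setminus\Gamma$ and $V=\{\varphi\in H^1(\Dsf)^d:\varphi|_\Gamma=0\}$. The cost of a measurable design $\Omega\subset\Dsf$ is $\cJ(\Omega)=J_\Omega(u_\Omega)$, where
\begin{equation}\label{eq:cost}
J_\Omega(u)=\gamma_f\int_\Dsf f_\Omega\cdot u\,dx+\gamma_g\int_\Dsf|\nabla u-\nabla u_d|^2\,dx+\gamma_m\int_{\Gamma^m}|u-u_m|^2\,dS
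\end{equation}
and $u_\Omega\in u_D+V$ is determined by
\begin{equation}\label{eq:state}
a_\Omega(u_\Omega,\varphi):=\int_\Dsf\VC_\Omega\epsb(u_\Omega):\epsb(\varphi)\,dx=\int_\Dsf f_\Omega\cdot\varphi\,dx+\int_{\Gamma^N}u_N\cdot\varphi\,dS\quad\text{for all }\varphi\in V.
\end{equation}
The pair $(\VC_\Omega,f_\Omega)$ equals $(\VC_1,f_1)$ in $\Omega$ and $(\VC_2,f_2)$ elsewhere. The tensors $\VC_1,\VC_2$ are positive definite linear maps on symmetric matrices and may be anisotropic. The weights $\gamma_f,\gamma_g,\gamma_m$ are arbitrary real numbers, and $f_1,f_2\in L_2(\Dsf)^d$, $u_D,u_d\in H^1(\Dsf)^d$, $u_N,u_m\in L_2(\partial\Dsf)^d$.

Topological derivatives \cite{SZ,GGM} are the coefficients in the expansion of the cost with respect to the size $\eps$ of a new inclusion. In \cite{BS} the coefficients of $\eps^d$ and $\eps^{d+1}$ are found for one inclusion at a point of $\Dsf\setminus\partial\Omega$. This is done for $d=3$, and for $d=2$ when $\gamma_g=\gamma_m=0$.

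More is known at such interior points. Ammari, Kang, Nakamura and Tanuma \cite{AKNT} expand the displacement to all orders for isotropic materials. In three dimensional anisotropic elasticity, Bonnet and Cornaggia \cite{BC} reach order $\eps^6$ for functionals of the displacement, and Delgado and Bonnet \cite{DB} obtain the first term for functionals of the stress. For scalar equations in which the design enters only through the source, Baumann, Gangl and Sturm \cite{BGS} give complete expansions of tracking functionals, and Sturm \cite{St} gives a second order expansion for a fixed number of inclusions.

Perturbations of corners are treated by the compound expansions of Maz'ya, Nazarov and Plamenevskij \cite{MNP}, which build on Kondrat'ev's theory \cite{Ko}. For the Laplacian see also \cite{DV,DTV}, and \cite{CDDM} for convergent series. These works indicate which scales to expect. Our problem has discontinuous coefficients, cones that may themselves have edges, and a tracking term that can resonate with the singular functions.

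For clouds of interior inclusions there are meso-scale approximations of the field \cite{MMN,Ni}. For suspensions there are convergence results for the method of reflections \cite{Ho} and for cluster expansions \cite{DG}.

Our main result is Theorem~\ref{thm:main}. Call a point of $\overline\Dsf$ \emph{conical} if $\Dsf,\Omega,\Gamma,\Gamma^m$ are cones in a smooth chart around it. The cross-section of $\Omega$ need only be measurable. Take $N$ such points with disjoint charts of radii $r_i$ in which the data are smooth. In the $i$-th chart, exchange the two materials on a dilated measurable set of size $\eps_i=t_ir_i$. The resulting design $\Omega_t$ satisfies, for every $\sigma>0$,
\begin{equation}\label{eq:intro}
\Big|\cJ(\Omega_t)-\cJ(\Omega)-\sum_{0<\re(\alpha_1+\dots+\alpha_N)\le\sigma}t_1^{\alpha_1}\cdots t_N^{\alpha_N}P_\alpha(\ln t_1,\dots,\ln t_N)\Big|\le C_\sigma\max_it_i^\sigma
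\end{equation}
with polynomials $P_\alpha$. Each $\alpha_i$ is zero or a sum of numbers $d-2+\lambda+\mu+k$. Here $k\in\VN_0$, and $\lambda,\mu$ are singular exponents of the $i$-th cone or equal to $1$. The constant depends on which cones occur and on bounds for the charts and the data. It does not depend on $N$, the radii or the shapes. We then prove the following more specific results.
\begin{itemize}
\item For one inclusion, the leading term is given by a transmission problem on the cone (Theorem~\ref{thm:lead}). At an edge in $\VR^3$ it can have exact order $\eps^{1+2\lambda}\ln\eps$ with $\frac23<\lambda<1$ (Example~\ref{ex:edge}).
\item At smooth interface and boundary points, the first $d$ topological derivatives exist in the usual scales $\eps^d,\dots,\eps^{2d-1}$ (Theorem~\ref{thm:flat}).
\item At interior points there are no logarithms for $d\ge3$, and those for $d=2$ are explicit. For analytic data the series converges on a polydisc whose radius is independent of $N$. The second derivative is given for all $d\ge2$ and all weights by a formula without second order correctors (Theorem~\ref{thm:int}).
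\end{itemize}

Several tools are borrowed. Volume integral equations are used for topological expansions in \cite{BC}. Lemmas~\ref{lem:mellin} and \ref{lem:sol} are variational versions of the arguments of \cite{Ko}, and the recursion in Lemma~\ref{lem:green} is a form of the inner expansion of \cite{MNP}. The series in Proposition~\ref{prop:series} is a method of reflections.

\paragraph{Structure of the paper}
Section~\ref{sec:lag} expresses the cost through the Green operator of the coupled state and adjoint equations. Section~\ref{sec:cone} expands this operator, and solutions of the coupled system, at a conical point. Section~\ref{sec:top} combines these results and computes the first coefficients.

\paragraph{Notation}
We write $\epsb(u)=\frac12(\nabla u+\nabla u^\top)$, $B_r=B_r(0)$, and $\triangle$ for the symmetric difference. The pairing $\langle\cdot,\cdot\rangle$ is the bilinear $L_2$ or duality pairing, and $\top$ is the transpose with respect to it. Spaces are complexified when complex exponents occur. For an $\VR^{2d}$-valued function $v$ we put $\cD v=(v,\nabla v)$. A field $s=(s_0,s_1)$ of the same format has a \emph{value component} $s_0$ and a \emph{gradient component} $s_1$. We omit the target space from the notation for function spaces.

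\section{Lagrangian reduction of the cost functional}\label{sec:lag}

\subsection{An exact formula}

Let $\cV=V\times V$. On $(u_D,0)+\cV$ consider the quadratic Lagrangian
\[
\cL_\Omega(u,p)=J_\Omega(u)+a_\Omega(u,p)-\int_\Dsf f_\Omega\cdot p\,dx-\int_{\Gamma^N}u_N\cdot p\,dS .
\]
Its Hessian is the symmetric form
\begin{equation}\label{eq:hess}
\fa_\Omega((u,p),(\psi,\varphi))=a_\Omega(u,\varphi)+a_\Omega(\psi,p)+2\gamma_g\int_\Dsf\nabla u:\nabla\psi\,dx+2\gamma_m\int_{\Gamma^m}u\cdot\psi\,dS .
\end{equation}
A variational problem for $\fa_\Omega$ is triangular: testing with $\varphi$ determines $u$, and testing with $\psi$ then determines $p$. Korn's inequality and two applications of the Lax--Milgram lemma give the following fact.
\begin{itemize}
\item[(W)] For every closed subspace $V_0\subset V$, the form $\fa_\Omega$ induces an isomorphism of $V_0\times V_0$ onto its dual. The inverse is bounded independently of $V_0$ and $\Omega$.
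\end{itemize}
Hence $\cL_\Omega$ has a unique stationary point $v_0=(u_0,p_0)$. It consists of the state and the adjoint state, and $\cJ(\Omega)=\cL_\Omega(v_0)$.

Fix $\Omega$ and put $\varsigma=1-2\chi_\Omega$, $\VC_\Delta=\varsigma(\VC_1-\VC_2)$ and $g=\varsigma(f_1-f_2)$. Define a symmetric matrix field $\bB$ and a field $\sg$ by
\[
\tfrac12\bB\cD v\cdot\cD v=\VC_\Delta\epsb(u):\epsb(p),\qquad \sg\cdot\cD v=g\cdot(\gamma_fu-p)\qquad\text{for }v=(u,p).
\]
Thus $\bB$ involves only gradient components, and $\sg$ has only a value component. Set
\[
j_0=\tfrac12\bB\cD v_0\cdot\cD v_0+\sg\cdot\cD v_0,\qquad F=\bB\cD v_0+\sg .
\]
The \emph{Green operator} on $L_2(\Dsf)$ is defined by $\cG s=\cD v$, where $v\in\cV$ solves $\fa_\Omega(v,\phi)=\langle s,\cD\phi\rangle$ for all $\phi\in\cV$. It is bounded and symmetric.

\begin{lemma}\label{lem:exact}
Let $\Xi\subset\Dsf$ be measurable and let $\cG_\Xi=\chi_\Xi\cG\chi_\Xi$. Then $\Id+\bB\cG_\Xi$ is invertible on $L_2(\Xi)$, with a bound independent of $\Xi$ and $\Omega$, and
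\begin{equation}\label{eq:exact}
\cJ(\Omega\triangle\Xi)-\cJ(\Omega)=\int_\Xi j_0\,dx-\tfrac12\big\langle F,\cG_\Xi(\Id+\bB\cG_\Xi)^{-1}F\big\rangle .
\end{equation}
The invertibility statement also holds for the Green operator of any subspace as in (W).
\end{lemma}

\begin{proof}
Let $\Omega'=\Omega\triangle\Xi$. Then $\fa_{\Omega'}(v,\phi)=\fa_\Omega(v,\phi)+\int_\Xi\bB\cD v\cdot\cD\phi\,dx$. So $s+\bB\cG_\Xi s=f$ holds if and only if $s=f-\bB\cD v$ on $\Xi$, where $v$ solves $\fa_{\Omega'}(v,\phi)=\int_\Xi f\cdot\cD\phi\,dx$. In that case $\cD v=\cG s$. Invertibility follows from (W), also for subspaces. Next,
\[
\cL_{\Omega'}(v_0+v)=\cJ(\Omega)+\int_\Xi(j_0+F\cdot\cD v)\,dx+\tfrac12\fa_{\Omega'}(v,v).
\]
The stationary point corresponds to $f=-F$, and the stationary value gives \eqref{eq:exact}.
\end{proof}

\subsection{Conical points and localisation}

\begin{definition}\label{def:cone}
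A \emph{model cone} consists of measurable sets $K$, $K^\Omega\subset K$ and $K^\Gamma,K^m\subset\partial K$ that are invariant under positive dilations. The set $K$ is either $\VR^d$ or the open cone over a Lipschitz domain of the unit sphere. We write $S=K\cap\partial B_1$ and $K_\rho=K\cap B_\rho$. The tensor $\VC_K$ equals $\VC_1$ on $K^\Omega$ and $\VC_2$ elsewhere.

A point $x_0\in\overline\Dsf$ is \emph{conical} if there are a model cone, a radius $r\in(0,1]$ and a smooth diffeomorphism $\Phi$ of $B_{2r}$ onto a neighbourhood of $x_0$ with the following properties. First, $\Phi(0)=x_0$ and $\nabla\Phi(0)=\Id$. Second, the preimages of $\Dsf,\Omega,\Gamma,\Gamma^m$ are the parts of $K,K^\Omega,K^\Gamma,K^m$ in $B_{2r}$, the last three up to null sets.
\end{definition}

\begin{assumption}\label{ass}
The points $x_1,\dots,x_N$ are conical, with charts $\Phi_i$, radii $r_i$, and model cones $K^{(i)}$ taken from a fixed finite list. The sets $U_i=\Phi_i(B_{r_i})\cap\Dsf$ are pairwise disjoint. In $\Phi_i(B_{2r_i})$ the data $f_1,f_2,u_D,u_N,u_d,u_m$ are restrictions of smooth functions. These functions, $\nabla\Phi_i$ and $(\nabla\Phi_i)^{-1}$ are bounded in every $C^k$ norm, independently of $i$.
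\end{assumption}

Assumption~\ref{ass} is in force from now on. For measurable shapes $\omega_i\subset K^{(i)}\cap B_1$ and $t\in(0,1]^N$ put
\[
\eps_i=t_ir_i,\qquad \Xi_i=\Phi_i(\eps_i\omega_i),\qquad \Omega_t=\Omega\triangle\bigcup_i\Xi_i,\qquad \eta=\max_it_i .
\]
This covers both adding and removing material. We also put
\[
e_i=\|v_0\|_{H^1(U_i)}+r_i^{d/2},\qquad e^2=\sum_ie_i^2\le C\big(1+\|v_0\|_{H^1(\Dsf)}^2\big).
\]
A constant is called \emph{uniform} if it depends only on $\Dsf,\Gamma,\VC_1,\VC_2$, the weights, the list of cones, the bounds in Assumption~\ref{ass} and the order of the expansion at hand. In particular it is independent of $N$, $r_i$ and $\omega_i$.

\begin{remark}\label{rem:poly}
Suppose that $\Dsf,\Omega,\Gamma,\Gamma^m$ are polyhedral and the data are smooth. Then every point of $\overline\Dsf$ is conical, with $\Phi$ a translation, and only finitely many cones occur. So $\Xi_i=x_i+\eps_i\omega_i$, and the same uniform constants serve for all choices of the points.
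\end{remark}

Let $\cV_i$ consist of the elements of $\cV$ that vanish outside $U_i$, and let $\cG_i$ be the Green operator of $\cV_i$ on $L_2(U_i)$. Let $\Pi_i$ be the orthogonal projection of $L_2(U_i)$ onto the closure of
\[
\{\cD v|_{U_i}:\ v\in\cV,\ \fa_\Omega(v,\phi)=0\text{ for all }\phi\in\cV_i\}.
\]
On $L_2(\bigcup U_i)=\bigoplus L_2(U_i)$ define $\Pi=\bigoplus\Pi_i$ and $\cK=\cG_{\bigcup U_i}-\bigoplus\cG_i$.

\begin{lemma}\label{lem:K}
The operator $\cK$ is symmetric and uniformly bounded, and $\cK=\Pi\cK\Pi$.
\end{lemma}

\begin{proof}
Symmetry is clear, and the bound follows from (W). Write $\cG s=\cD v$ and $\cG_j(s|_{U_j})=\cD v_j$. For $j\ne i$ and $\phi\in\cV_i$ the product $|v_j||\phi|$ vanishes in $\Dsf$, and hence so does its trace. Thus $\fa_\Omega(v_j,\phi)=0$, and therefore $\fa_\Omega(v-\sum_jv_j,\phi)=0$. This proves $\cK=\Pi\cK$. Transposition gives $\cK=\cK\Pi$.
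\end{proof}

\section{Analysis of the coupled system at a conical point}\label{sec:cone}

In this section we fix one chart and drop the index $i$. All constants are uniform.

\subsection{Scaling and weighted spaces}

Under the substitution $\hat v(y)=r^{d/2-1}v(\Phi(ry))$, the part of \eqref{eq:hess} in the chart becomes
\[
\langle A\hat v,\hat\phi\rangle=\int_{K_1}\bA\nabla\hat v:\nabla\hat\phi\,dy+\int_{\partial K\cap B_1}b\,\hat v\cdot\hat\phi\,dS .
\]
By Taylor's formula there are measurable $\bA_j$, homogeneous of degree $j$, with
\begin{equation}\label{eq:taylor}
|\bA_j(y)|\le C|y|^j,\qquad\Big|\bA(y)-\sum_{j<J}\bA_j(y)\Big|\le C|y|^J\quad\text{for every }J .
\end{equation}
The same holds for $b$. Let $A_j$ be the form on $K$ with coefficients $\bA_j$ and $b_{j-1}$, where $b_{-1}=0$. Thus $A_0$ is \eqref{eq:hess} on $K$, with the tensor $\VC_K$ and without the boundary term. For the dilation $(\pi_tv)(z)=t^{d/2-1}v(tz)$ we have
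\begin{equation}\label{eq:hom}
\langle A_jv,\phi\rangle=t^j\langle A_j\pi_tv,\pi_t\phi\rangle .
\end{equation}
For $0<t\le1$ put
\[
\cD_tv=(t\pi_tv,\nabla\pi_tv)|_{K_1}=t^{d/2}(\cD v)(t\,\cdot)|_{K_1}.
\]
This operator has norm at most one from $H^1(K_1)$ to $L_2(K_1)$.

A \emph{test function} is an $H^1$ function that vanishes on $K^\Gamma$ and has compact support in $\overline K\setminus\{0\}$. Let $\cX_\beta$ be the completion of the test functions in the norm
\[
\|v\|_\beta^2=\int_K|y|^{-2\beta}\big(|\nabla v|^2+|y|^{-2}|v|^2\big)\,dy,
\]
and let $\cY_\beta$ be the dual of $\cX_{-\beta}$. Then $\|\pi_tv\|_\beta=t^\beta\|v\|_\beta$. Functionals from different spaces are compared on test functions. Fix $\zeta\in C_c^\infty(B_1)$ with $\zeta=1$ on $B_{1/2}$. The Cauchy--Schwarz inequality, \eqref{eq:taylor} and the trace inequality on dyadic shells give the following facts.
\begin{itemize}
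\item The maps $A_j:\cX_\beta\to\cY_{\beta+j}$ and $\zeta(A-\sum_{j<J}A_j):\cX_\beta\to\cY_{\beta+J}$ are bounded.
\item The commutator $A(\zeta v)-\zeta Av$ is bounded in every $\cY_\beta$ by $C\|v\|_{H^1(K_1\setminus K_{1/2})}$. The same holds for each $A_j$.
\item Elements of $\cX_\beta$ or $\cY_\beta$ with support in $\overline B_1$ belong to the corresponding spaces with smaller $\beta$.
\end{itemize}

Let $H$ be the space of $v\in H^1(K_1)$ that vanish on $K^\Gamma$ and on $S$, extended by zero. It is the image of $\cV_i$ under the substitution. As in (W), the form $A$ has a uniformly bounded symmetric inverse $G:H'\to H$. Since $H\subset\cX_{-1}$, the operator $G$ acts on $\cY_1$. The test functions lying in $H$ are dense in $H$, because a point has zero capacity for $d\ge2$.

Now write $v(y)=|y|^{1-d/2}\tilde v(\tau,\theta)$ with $\tau=\ln|y|$ and $\theta=y/|y|$. The norm of $\cX_\beta$ is then equivalent to $\|e^{-\beta\tau}\tilde v\|_{H^1(\VR\times S)}$, and $A_0$ becomes $\fA(\partial_\tau)$, where
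\[
\langle\fA(\alpha)\phi,\psi\rangle=\int_S\bA_0\nabla_\alpha\phi:\nabla_{-\alpha}\psi\,dS,\qquad \nabla_\alpha\phi=\nabla_S\phi+(1-\tfrac d2+\alpha)\,\phi\otimes\theta .
\]
Here $\phi,\psi$ lie in the space $H_S$ of $H^1(S)$ functions that vanish on $K^\Gamma$.

A \emph{power function of order $\alpha$} is a function $v$ for which $\tilde v$ is $e^{\alpha\tau}$ times a polynomial in $\tau$ with coefficients in $H_S$. Its \emph{degree} is $\alpha+1-d/2$. \emph{Power functionals} are defined in the same way, with coefficients in $H_S'$. Both are normed through their coefficients. The form $A_j$ maps power functions of order $\alpha$ to power functionals of order $\alpha+j$.

\begin{lemma}\label{lem:mellin}
The inverse $\fA(\alpha)^{-1}$ is meromorphic, with finitely many poles in every vertical strip. Let $\beta<\beta'$ not be real parts of poles.
\begin{itemize}
\item[(a)] $A_0:\cX_\beta\to\cY_\beta$ has a bounded inverse $R_\beta$.
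\item[(b)] For $\ell\in\cY_\beta\cap\cY_{\beta'}$, the difference $R_\beta\ell-R_{\beta'}\ell$ is a sum of power functions annihilated by $A_0$. Their orders are poles with real part in $(\beta,\beta')$, and they depend boundedly on $\ell$.
\item[(c)] Every power functional of order $\alpha$ equals $A_0Z$ for a power function $Z$ of order $\alpha$. For given $\alpha$ and polynomial degree, $Z$ can be chosen by a bounded linear map.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u$ be a test function with $d$ components. Transport $\pi_t^{-1}u$ to $\Dsf$, use the coercivity of $a_\Omega$, and let $t\to0$. This gives
\begin{equation}\label{eq:korn}
\re\int_K\VC_K\epsb(u):\epsb(\bar u)\,dy\ge c\|\nabla u\|_{L_2(K)}^2 .
\end{equation}
Like \eqref{eq:hess}, the pencil $\fA$ is triangular. The blocks to be inverted are the pencils of $\VC_K$ and $\VC_K^\top$. Let $\fA_*$ be either of them. In \eqref{eq:korn} take $\tilde u=e^{\mathrm i\xi\tau}\chi(\tau/L)\phi(\theta)$ with $\chi\in C_c^\infty(\VR)$, divide by $L$, and let $L\to\infty$. We obtain
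\[
\re\langle\fA_*(\mathrm i\xi)\phi,\bar\phi\rangle\ge c\big(\|\nabla_S\phi\|_{L_2}^2+\xi^2\|\phi\|_{L_2}^2\big).
\]
Put $[\phi]_\xi^2=\|\nabla_S\phi\|_{L_2}^2+(1+\xi^2)\|\phi\|_{L_2}^2$. For $\beta$ in a bounded interval, replacing $\mathrm i\xi$ by $\beta+\mathrm i\xi$ changes the left side by at most $C\|\phi\|_{L_2}[\phi]_\xi$. The coupling block is bounded with respect to $[\cdot]_\xi$. So for large $|\xi|$ the inverse $\fA(\beta+\mathrm i\xi)^{-1}$ exists and is uniformly bounded from the dual norm of $[\cdot]_\xi$ to $[\cdot]_\xi$. Since $\fA(\alpha)-\fA(\alpha')$ is compact, the analytic Fredholm theorem gives the first assertion.

Item (a) follows from Plancherel's theorem in $\tau$. For (b), first let $\ell$ be smooth and compactly supported in $\tau$, with Laplace transform $\hat\ell$. Shifting the contour expresses the difference through the residues of $e^{\alpha\tau}\fA(\alpha)^{-1}\hat\ell(\alpha)$ in the strip. These are continuous on $\cY_\beta\cap\cY_{\beta'}$, so (b) follows by density. For (c), the residue at $\nu=\alpha$ of $k!(\nu-\alpha)^{-k-1}e^{\nu\tau}\fA(\nu)^{-1}f$ is mapped by $\fA(\partial_\tau)$ to $\tau^ke^{\alpha\tau}f$.
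\end{proof}

\begin{definition}\label{def:exp}
Let $\Lambda$ consist of the number $1$ and all $\lambda$ with $\re\lambda>1-d/2$ that have the following property. There is a nonconstant power function $u$ of degree $\lambda$, with $d$ components, such that
\[
\int_K\VC\,\epsb(u):\epsb(\varphi)\,dy=0\quad\text{for all test functions }\varphi,
\]
where $\VC=\VC_K$ or $\VC=\VC_K^\top$. Put $\cI=\Lambda+\frac d2-1+\VN_0$. Let $\cE$ be the set of finite nonempty sums of elements of
\[
\cI+\cI=\{d-2+\lambda+\mu+k:\ \lambda,\mu\in\Lambda,\ k\in\VN_0\}.
\]
\end{definition}

The sets $\cI$ and $\cE$ lie in $\{\re\alpha>0\}$. By Lemma~\ref{lem:mellin} they have finitely many points in every half plane $\{\re\alpha\le\sigma\}$.

\subsection{Asymptotic expansion of solutions}

\begin{lemma}\label{lem:sol}
Let $M>0$, and let $v\in H^1(K_1)$ vanish on $K^\Gamma$. Suppose that $Av=\ell^0+\sum_\alpha\ell_\alpha$ on test functions supported in $B_1$. Here $\ell^0\in\cY_{M+1}$, and the $\ell_\alpha$ are finitely many power functionals of orders $\alpha\in\frac d2+\VN_0$. Then $\zeta(v-Z)\in\cX_M$ for a finite sum $Z$ of power functions, each of which is constant or has its order in $\cI$. In particular there are polynomials $X_\alpha$ with
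\[
\cD_tv=\sum_{\alpha\in\cI,\ \re\alpha\le M}t^\alpha X_\alpha(\ln t)+O(t^M)\quad\text{in }L_2(K_1).
\]
The coefficients and the remainder are bounded linearly in terms of $v$, $\ell^0$ and the $\ell_\alpha$.
\end{lemma}

\begin{proof}
Choose $\beta_*\in(M,M+1)$ such that $\beta_*+\mathbf Z$ contains neither $d/2$ nor the real part of a pole. We let $\beta$ run through $\beta_*-\VN_0$ in increasing order and construct $Z$ with $\zeta(v-Z)\in\cX_\beta$, using only orders of real part less than $\beta$. For $\beta\le-1$ we take $Z=0$.

Suppose that $v'=\zeta(v-Z)\in\cX_\beta$ and $\beta+1\le\beta_*$. Write $A_0v'=Av'-(A-A_0)v'$. The mapping properties above give
\[
A_0v'-\zeta P\in\cY_{\beta+1},
\]
where $P$ collects the terms of $\sum\ell_\alpha-\sum_jA_jZ$ whose orders have real part less than $\beta+1$. Since $A_0v'\in\cY_\beta$, we have $\zeta P\in\cY_\beta$. So the terms of $P$ with real part less than $\beta$ vanish.

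By Lemma~\ref{lem:mellin}(c), $P=A_0Z'$, where the orders in $Z'$ have real part in $(\beta,\beta+1)$. Then $v'-\zeta Z'\in\cX_\beta$, and its image under $A_0$ lies in $\cY_\beta\cap\cY_{\beta+1}$. By Lemma~\ref{lem:mellin}(b), it differs from an element of $\cX_{\beta+1}$ by a sum $Z''$ of power functions with $A_0Z''=0$. Replacing $Z$ by $Z+Z'+Z''$ completes the step. All these operations are linear and bounded.

By construction, the part $Z_\alpha$ of order $\alpha$ of the final sum satisfies
\[
A_0Z_\alpha=\ell_\alpha-\sum_{j\ge1}A_jZ_{\alpha-j}.
\]
Since $\nabla Z$ is square integrable near $0$, the term $Z_\alpha$ is constant whenever $\re\alpha\le0$. Suppose that $Z_\alpha$ is nonconstant for some $\alpha\notin\cI$, and choose such an $\alpha$ with minimal real part. Nonzero constants have order $d/2-1$, and $d/2+\VN_0\subset\cI$. Hence $\ell_\alpha=0$ and $Z_{\alpha-j}=0$ for $j\ge1$, so that $A_0Z_\alpha=0$.

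Write $Z_\alpha=(u,p)$. Then $u$ solves the homogeneous equation with $\VC_K$. If $u$ is constant, then $p$ is a nonconstant solution of the homogeneous equation with $\VC_K^\top$. In both cases $\alpha\in\cI$, which is a contradiction.

Finally, $\|\cD_t(v-Z)\|_{L_2(K_1)}\le Ct^M$, and a constant contributes the power $t^{d/2}$ to $\cD_tZ$.
\end{proof}

\subsection{Asymptotic expansion of the Green operator}

\begin{lemma}\label{lem:green}
For every $M>0$ there are operator valued polynomials $G^0$ and $G_\alpha$ such that, in the operator norm of $L_2(K_1)$,
\[
\cD_tG\cD_t^\top=G^0(t)+\sum_{\alpha\in\cI+\cI,\ \re\alpha\le M}t^\alpha G_\alpha(\ln t)+O(t^M).
\]
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1)$ such that $\beta+\mathbf Z$ contains no real part of a pole. We may assume that $M=m-\beta$ with $m\in\VN$, and we put $J=2m+1$. The left side is bounded, so it suffices to consider small $t$. Let $\|s\|_{L_2(K_1)}\le1$ and $v_t=G\cD_t^\top s$. All objects below depend linearly and boundedly on $s$.

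\emph{Step 1: moving the source away from the vertex.} Let $A^t$ be the form on $K_1$ with coefficients $\bA(t\,\cdot)$ and $t\,b(t\,\cdot)$. It has the Taylor expansion $\sum t^jA_j$, and $A_0$ is invertible on $H$ by \eqref{eq:korn}. Choose $h_t\in H$ such that
\[
\ell_t(\phi)=\int_{K_1}s\cdot(t\phi,\nabla\phi)\,dz-\langle A^th_t,\phi\rangle
\]
vanishes for all $\phi\in H$. For general $\phi$ we then have $\ell_t(\phi)=\ell_t((1-\zeta)\phi)$, so $\ell_t$ belongs to every $\cY_\gamma$. By the Neumann series, $h_t$ has a Taylor expansion in $H$, and $\ell_t=\sum_{j<J}t^j\ell^{(j)}+O(t^J)$ in every $\cY_\gamma$. A change of variables gives
\begin{equation}\label{eq:sweep}
v_t=\pi_t^{-1}h_t+G(\ell_t\circ\pi_t).
\end{equation}

\emph{Step 2: two inner expansions.} For $0\le j<J$ define
\[
W_j=R_{\beta+j}\Big(\ell^{(j)}-\sum_{l=1}^jA_lW_{j-l}\Big),\qquad
\tilde W_j=R_{j-M}\Big(\ell^{(j)}-\sum_{l=1}^jA_l\tilde W_{j-l}\Big).
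\]
Put $W^t=\sum_jt^j\pi_t^{-1}W_j$ and $\tilde W^t=\sum_jw_j$, where $w_j=t^j\pi_t^{-1}\tilde W_j$. Since $\beta>0$, we have $\zeta W^t\in H$.

The functions $w_j$ satisfy $\|w_j\|_{j-M}\le Ct^M$. By \eqref{eq:hom} they also satisfy $\sum_{l\le j}A_lw_{j-l}=t^j\ell^{(j)}\circ\pi_t$. Therefore $A(\zeta\tilde W^t)-\sum_jt^j\ell^{(j)}\circ\pi_t$ consists of commutators and of the terms $\zeta(A-\sum_{l<J-j}A_l)w_j$. All of these are $O(t^M)$ in $\cY_{J-M}$. The Taylor remainder of $\ell_t$, composed with $\pi_t$, is $O(t^{J-1})$ in $\cY_1$. Hence
\begin{equation}\label{eq:res}
A(\zeta\tilde W^t)=\ell_t\circ\pi_t+O(t^M)\quad\text{in }\cY_1 .
\end{equation}

\emph{Step 3: their difference.} We claim that $P_j=W_j-\tilde W_j$ is a finite sum of power functions whose orders have real part in $(j-M,\beta+j)$. By induction and Lemma~\ref{lem:mellin}(c),
\[
A_0P_j=-\sum_{l=1}^jA_lP_{j-l}=A_0Z'
\]
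for such a sum $Z'$. The functions $W_j-(1-\zeta)Z'\in\cX_{\beta+j}$ and $\tilde W_j+\zeta Z'\in\cX_{j-M}$ then have the same image under $A_0$. Their difference is $P_j-Z'$, so Lemma~\ref{lem:mellin}(b) proves the claim.

Let $P_{j,\nu}$ be the part of $P_j$ of order $\nu$. Define functions $Z_{\alpha k}$, independent of $t$, by
\begin{equation}\label{eq:Z}
\pi_t^{-1}\sum_{j<J}t^jP_{j,j-\alpha}=t^\alpha\sum_k(\ln t)^kZ_{\alpha k}.
\end{equation}
Only finitely many $\alpha$ occur, and they satisfy $-\beta<\re\alpha<M$. The sum of \eqref{eq:Z} over $\alpha$ is $W^t-\tilde W^t$.

By \eqref{eq:hom}, the parts $Z^{(j)}$ of order $j-\alpha$ of $Z_{\alpha k}$ satisfy $\sum_{l\le j}A_lZ^{(j-l)}=0$ for $j<J$. Moreover $\zeta Z^{(j)}\in\cX_{j-M}$. As in Step~2 it follows that $A(\zeta Z_{\alpha k})\in\cY_{J-M}$. Since $J-M\ge M+1$, the function
\[
Y_{\alpha k}=G\big(A(\zeta Z_{\alpha k})\big)\in H
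\]
is well defined, and Lemma~\ref{lem:sol} applies to it. By \eqref{eq:res},
\[
A(\zeta W^t)=\ell_t\circ\pi_t+\sum_{\alpha,k}t^\alpha(\ln t)^kA(\zeta Z_{\alpha k})+O(t^M)
\]
on test functions, and hence on $H$ by density. Applying $G$ and using \eqref{eq:sweep} gives
\begin{equation}\label{eq:vt}
v_t=\pi_t^{-1}h_t+\zeta W^t-\sum_{\alpha,k}t^\alpha(\ln t)^kY_{\alpha k}+O(t^M)\quad\text{in }H.
\end{equation}

\emph{Step 4: the exponents outside $\cI$.} Let $f\in L_2(K_1)$ vanish near $0$. By \eqref{eq:vt} and the bound on $w_j$,
\[
\langle f,v_t\rangle=\sum_{\alpha,k}t^\alpha(\ln t)^k\langle f,\zeta Z_{\alpha k}-Y_{\alpha k}\rangle+O(t^M).
\]
Since $G$ is symmetric, we also have $\langle f,v_t\rangle=\langle s,\cD_tGf\rangle$. By Lemma~\ref{lem:sol}, this expression contains only exponents from $\cI$. Asymptotic coefficients are unique and $f$ is arbitrary. Therefore
\begin{equation}\label{eq:cancel}
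Y_{\alpha k}=\zeta Z_{\alpha k}\quad\text{for }\alpha\notin\cI .
\end{equation}

\emph{Step 5: conclusion.} Apply $\cD_t$ to \eqref{eq:vt}, and note that $\cD_t\pi_t^{-1}X=(tX,\nabla X)|_{K_1}$. The first two terms give a polynomial in $t$, up to $O(t^M)$. By \eqref{eq:cancel} and \eqref{eq:Z}, the terms with a given $\alpha\notin\cI$ add up to $-\sum_jt^j(tP_{j,j-\alpha},\nabla P_{j,j-\alpha})$. This is again a polynomial in $t$. Its coefficients are bounded in $L_2(K_1)$ because its values at fixed $t$ are. For $\alpha\in\cI$ we expand $\cD_tY_{\alpha k}$ by Lemma~\ref{lem:sol}, which produces exponents in $\cI+\cI$.
\end{proof}

\section{Computation of the topological expansion}\label{sec:top}

\subsection{The complete expansion}

Let $\cI_i,\cE_i$ be the sets of Definition~\ref{def:exp} for the $i$-th cone. For a Banach space valued function $X$ on $(0,1]$ we write $X\in\cA(\cI_i)$ if there are polynomials $X_\alpha$ with
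\[
X(t)=\sum_{\alpha\in\cI_i,\ \re\alpha\le\sigma}t^\alpha X_\alpha(\ln t)+O(t^\sigma)\quad\text{for every }\sigma,
\]
where the degrees, coefficients and remainders obey uniform bounds. The class $\cA(\cE_i)$ is defined in the same way. In the class $\cA^+(\cE_i)$ we also allow terms $t^k$, $k\in\VN_0$, without logarithms. This class is closed under products, since $\cE_i+\cE_i$ and $\cE_i+\VN_0$ are contained in $\cE_i$.

Define $E_i(t_i):L_2(U_i)\to L_2(\omega_i)$ by
\[
(E_if)(z)=\eps_i^{d/2}|\det\nabla\Phi_i(\eps_iz)|^{1/2}f(\Phi_i(\eps_iz)).
\]
It maps $L_2(\Xi_i)$ unitarily onto $L_2(\omega_i)$. In the chart, $\bB$ and $\VC_\Delta$ are homogeneous of degree zero. They therefore become multiplication operators on $L_2(\omega_i)$ that do not depend on $t_i$, and we keep their names. Set
\[
T_i=E_i\Pi_i,\qquad \cN_i=E_i\cG_iE_i^\top,\qquad \cQ_i=(\Id+\bB\cN_i)^{-1},\qquad \sF_i=E_iF .
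\]
By Lemma~\ref{lem:exact}, $\cQ_i$ exists and is uniformly bounded. Each inclusion enters the cost through three functions of the single variable $t_i$:
\begin{equation}\label{eq:three}
\sj_i=\int_{\Xi_i}j_0\,dx-\tfrac12\langle\sF_i,\cN_i\cQ_i\sF_i\rangle,\qquad
\sm_i=T_i^\top\cQ_i\sF_i,\qquad \cZ_i=T_i^\top\cQ_i\bB T_i .
\end{equation}
Dropping the index denotes the direct sum over $i$.

\begin{proposition}\label{prop:series}
\begin{itemize}
\item[(i)] For every $n\ge0$,
\begin{equation}\label{eq:series}
\cJ(\Omega_t)-\cJ(\Omega)=\sum_i\sj_i-\frac12\sum_{\nu<n}\langle\sm,\cK(-\cZ\cK)^\nu\sm\rangle+\mathsf r_n,
\end{equation}
where $|\mathsf r_n|\le C\|\cZ\cK\|^n\|\sF\|^2$ with a uniform $C$ independent of $n$.
\item[(ii)] $T_i$, $e_i^{-1}E_i\cD v_0$ and $e_i^{-1}E_i\sg$ belong to $\cA(\cI_i)$, and $\cN_i,\cQ_i$ belong to $\cA^+(\cE_i)$.
\item[(iii)] $e_i^{-2}\sj_i$, $e_i^{-1}\sm_i$ and $\cZ_i$ belong to $\cA(\cE_i)$.
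\end{itemize}
\end{proposition}

\begin{proof}
ad (i): By Lemma~\ref{lem:K}, the operator $E$ transforms $\cG_{\bigcup\Xi_i}$ into $\cM=\cN+T\cK T^\top$. Let $s=(\Id+\bB\cM)^{-1}\sF$ and $w=T^\top s$. Lemma~\ref{lem:exact} gives $\|w\|\le C\|\sF\|$. We have $s=\cQ(\sF-\bB T\cK w)$, and hence $w=\sm-\cZ\cK w$. Since $\Id-\cN\cQ\bB=(\Id+\cN\bB)^{-1}=\cQ^\top$, it follows that
\[
\langle\sF,\cM s\rangle=\langle\sF,\cN\cQ\sF\rangle+\langle\sm,\cK w\rangle .
\]
Insert this into \eqref{eq:exact} and iterate the equation for $w$ a total of $n$ times.

ad (ii): We drop the index on the chart. By the chain rule, $E_i\cD v=\Theta_t\cD_t\hat v$, where
\[
\Theta_t(s_0,s_1)(z)=|\det\nabla\Phi(trz)|^{1/2}\big(rs_0(z),\,s_1(z)\nabla\Phi(trz)^{-1}\big),\qquad z\in\omega_i .
\]
The operator $\Theta_t$ has a uniform Taylor expansion in $t$. Thus $\cN_i=\Theta_t\cD_tG\cD_t^\top\Theta_t^\top\in\cA^+(\cE_i)$ by Lemma~\ref{lem:green}. In particular $\cN_i(t)$ converges in norm to an operator $\cN_i(0)$. The uniform bound on $\cQ_i(t)$ shows that $\Id+\bB\cN_i(0)$ is invertible with the same bound. The Neumann series now gives $\cQ_i\in\cA^+(\cE_i)$.

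Next let $v=v_0-(u_D,0)$, or let $\cD v$ be any element of the range of $\Pi_i$. Put $c=0$ if $K^\Gamma$ has positive measure, and let $c$ be the mean of $v$ over $U_i$ otherwise. Then $r^{d/2}|c|\le C\|v\|_{L_2(U_i)}$. By Poincar\'e's inequality, $w=\widehat{v-c}$ satisfies $\|w\|_{H^1(K_1)}\le C\|\nabla v\|_{L_2(U_i)}$. It vanishes on $K^\Gamma$ and solves
\[
\langle Aw,\phi\rangle=r^{d/2}\Big(\int_{K_1}(h_0\cdot\phi+h_1:\nabla\phi)\,dy+\int_{\partial K\cap B_1}h_2\cdot\phi\,dS\Big),\qquad\phi\in H .
\]
The $h_l$ come from the data and from the boundary term of \eqref{eq:hess} applied to $c$. They have expansions as in \eqref{eq:taylor}, with constants $C(1+|c|)$ in the first case and $C|c|$ in the second. Their homogeneous parts define power functionals with orders in $d/2+\VN_0$. Lemma~\ref{lem:sol} therefore gives the claims for $E_i\cD v_0$ and $T_i$. The contributions of $c$, $u_D$ and $\sg$ are expanded by Taylor's formula.

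ad (iii): We have $\sF_i=\bB E_i\cD v_0+E_i\sg$ and $\int_{\Xi_i}j_0\,dx=\langle\frac12\bB E_i\cD v_0+E_i\sg,E_i\cD v_0\rangle$. So each term in \eqref{eq:three} contains two factors from $\cA(\cI_i)$, up to the normalisation by $e_i$. All its other factors lie in $\cA^+(\cE_i)$.
\end{proof}

We can now prove the main result. For $\alpha=(\alpha_1,\dots,\alpha_N)$ write $t^\alpha=\prod_it_i^{\alpha_i}$ and $|\alpha|=\sum_i\re\alpha_i$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For every nonzero $\alpha\in\prod_i(\cE_i\cup\{0\})$ there is a polynomial $P_\alpha$, in those $\ln t_i$ for which $\alpha_i\ne0$, such that
\begin{equation}\label{eq:main}
\Big|\cJ(\Omega_t)-\cJ(\Omega)-\sum_{0<|\alpha|\le\sigma}t^\alpha P_\alpha(\ln t)\Big|\le C_\sigma\,\eta^\sigma e^2
\end{equation}
for all $\sigma>0$ and $t\in(0,1]^N$. The constant $C_\sigma$ is uniform, and thus independent of $N$, the radii and the shapes. The $P_\alpha$ are obtained by inserting the expansions of \eqref{eq:three} into \eqref{eq:series}.
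\end{theorem}

\begin{proof}
The list of cones is finite. So the real parts of the elements of $\bigcup_i\cE_i$ lie in a fixed locally finite set with minimum $a_0>0$. Let $\cZ^{[a]}$ and $\sm^{[a]}$ collect, in every block, the terms whose exponent has real part $a$.

The norm of a block diagonal operator is the largest norm of a block. Proposition~\ref{prop:series}(iii) therefore gives, for $0<\delta<a_0$,
\[
\|\cZ^{[a]}\|\le C_\delta\eta^{a-\delta},\qquad\Big\|\cZ-\sum_{a\le\sigma}\cZ^{[a]}\Big\|\le C\eta^\sigma .
\]
Summing squares over $i$ gives the same estimates for $\sm$, with an additional factor $e$. Moreover $\|\sF\|\le Ce$ and $\|\cK\|\le C$.

Choose $n\ge2\sigma/a_0$ in \eqref{eq:series}. Then $|\mathsf r_n|\le C\eta^\sigma e^2$. The remainders of the $\sj_i$ also add up to at most $C\eta^\sigma e^2$. Insert the expansions of $\cZ$ and $\sm$ into the sum over $\nu$ and multiply out. The number of products is uniformly bounded.

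A product that contains a remainder is $O(\eta^\sigma e^2)$. So is a product whose indices $a$ add up to more than $\sigma$, provided that $\delta$ is small. The other products form the sum in \eqref{eq:main}. They are the terms of degree at most $\sigma$ in the formal series \eqref{eq:series}, so $P_\alpha$ does not depend on $\sigma$.
\end{proof}

\begin{remark}
The possible values of $|\alpha|$ form a locally finite set. Hence \eqref{eq:main} holds for the same sum with a slightly larger exponent on the right. For a regular lattice of inclusions with all $t_i=\eta$, the exchanged volume is of order $\eta^d$ however large $N$ is. The theorem thus covers modifications whose volume does not tend to zero as $N\to\infty$.
\end{remark}

\subsection{The leading term}

Let $N=1$ and drop the index. By Lemma~\ref{lem:sol} and Taylor's formula for $u_D$, the function $v_0\circ\Phi$ has an expansion in terms of the form $|y|^\lambda(\ln|y|)^k\phi(y/|y|)$. Let $\lambda_0$ be the minimum of $1$ and of the numbers $\re\lambda$ belonging to the nonconstant terms. Let $(u^*,p^*)$ be the sum of the terms with $\re\lambda=\lambda_0$, and put $u^*_\eps=u^*(\eps\,\cdot)$ and $p^*_\eps=p^*(\eps\,\cdot)$.

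Let $\dot V$ be the completion of the test functions with $d$ components in the norm $\|\nabla\cdot\|_{L_2(K)}$. Put $\VC_\omega=\VC_K+\chi_\omega\VC_\Delta$. By \eqref{eq:korn} there are unique $U_\eps,P_\eps\in\dot V$ such that, for all $\varphi,\psi\in\dot V$,
\begin{align}
\int_K\VC_\omega\epsb(U_\eps):\epsb(\varphi)\,dz&=-\int_\omega\VC_\Delta\epsb(u^*_\eps):\epsb(\varphi)\,dz,\label{eq:U}\\
\int_K\VC_\omega\epsb(\psi):\epsb(P_\eps)\,dz&=-\int_\omega\VC_\Delta\epsb(\psi):\epsb(p^*_\eps)\,dz-2\gamma_g\int_K\nabla U_\eps:\nabla\psi\,dz.\label{eq:P}
\end{align}

\begin{theorem}\label{thm:lead}
Let Assumption~\ref{ass} hold with $N=1$. Then, as $\eps\to0$,
\begin{equation}\label{eq:lead}
\begin{split}
\cJ(\Omega_t)-\cJ(\Omega)={}&\eps^{d-2}\Big(\int_\omega\VC_\Delta\epsb(u^*_\eps+U_\eps):\epsb(p^*_\eps)\,dz+\gamma_g\int_K|\nabla U_\eps|^2\,dz\Big)\\
&+\int_\Xi g\cdot(\gamma_fu_0-p_0)\,dx+o(\eps^{d-2+2\lambda_0}).
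\end{split}
\end{equation}
\end{theorem}

\begin{proof}
We first identify $\cN(0)$. The functions $v_t=G\cD_t^\top s$ are bounded in $H$. By the Sobolev embedding, $\|t\pi_tv_t\|_{L_2(K_R)}=\|v_t\|_{L_2(K_{tR})}\to0$ for every $R$. The functions $\pi_tv_t$ are bounded in $\dot V\times\dot V$. So $t\pi_tv_t\to0$ in $H^1(K_R)$, and the boundary term in the rescaled equation disappears in the limit. Every weak limit $W$ of $\pi_tv_t$ therefore solves $\langle A_0W,\phi\rangle=\int s_1:\nabla\phi\,dz$. This determines $W$ by \eqref{eq:korn}. Hence $\cN(0)s=(0,\nabla W)|_\omega$.

Let $\kappa=\lambda_0+d/2-1$. For some $k$ and some $\delta>0$ we have
\[
\cM=\cN(0)+O(\eps^\delta),\qquad\|\sF\|\le C\eps^\kappa|\ln\eps|^k,\qquad E\nabla v_0=\eps^{d/2-1}\nabla(u^*_\eps,p^*_\eps)+O(\eps^{\kappa+\delta}).
\]
Replacing $\cM$ and $E\nabla v_0$ by these leading parts changes \eqref{eq:exact} by $o(\eps^{2\kappa})$. As in the proof of Lemma~\ref{lem:exact}, the field $-\cN(0)\cQ(0)\sF$ then becomes $\eps^{d/2-1}(0,\nabla(U_\eps,P_\eps))$. So the last term of \eqref{eq:exact}, including its sign, equals
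\[
\frac{\eps^{d-2}}2\int_\omega\big(\VC_\Delta\epsb(u^*_\eps):\epsb(P_\eps)+\VC_\Delta\epsb(U_\eps):\epsb(p^*_\eps)\big)\,dz+o(\eps^{2\kappa}).
\]
Testing \eqref{eq:U} with $P_\eps$ and \eqref{eq:P} with $U_\eps$ gives
\[
\int_\omega\VC_\Delta\epsb(u^*_\eps):\epsb(P_\eps)\,dz=\int_\omega\VC_\Delta\epsb(U_\eps):\epsb(p^*_\eps)\,dz+2\gamma_g\int_K|\nabla U_\eps|^2\,dz .
\]
Adding $\int_\Xi j_0\,dx$ yields \eqref{eq:lead}.
\end{proof}

The next example shows that neither the fractional exponents nor the logarithms can be removed from Theorem~\ref{thm:main}, even in its first term.

\begin{example}\label{ex:edge}
Let $\Dsf=B_1\subset\VR^3$, $\Gamma=\partial\Dsf$, $\gamma_g=1$, $\gamma_f=\gamma_m=0$ and $f_1=f_2=0$. Let $\VC_j=2\mu_j\Id$ with $\mu_1>\mu_2>0$. In cylindrical coordinates $(\varrho,\vartheta,x_3)$ with $|\vartheta|\le\pi$, let $K^\Omega=\{|\vartheta|<\pi/4\}$ and $\Omega=K^\Omega\cap\Dsf$. For $h$ near $0$ put
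\[
\lambda(h)=\frac4\pi\arctan\sqrt{\frac{\mu_1+3\mu_2+4h}{3\mu_1+\mu_2+4h}}\in\Big(\frac23,1\Big).
\]
Then $\lambda'(0)>0$. With $\lambda=\lambda(h)$, the triple angle formula gives
\[
(\mu_1+h)\tan\frac{\lambda\pi}4=-(\mu_2+h)\tan\frac{3\lambda\pi}4 .
\]
This is the transmission condition for
\[
\phi_h=\varrho^\lambda\cos(\lambda\vartheta)\ \text{ in }K^\Omega,\qquad
\phi_h=\frac{\cos(\lambda\pi/4)}{\cos(3\lambda\pi/4)}\,\varrho^\lambda\cos(\lambda(\pi-|\vartheta|))\ \text{ elsewhere}.
\]
So $\Div((\mu+h)\nabla\phi_h)=0$, where $\mu$ is the piecewise constant shear modulus. Put $u^*=(0,0,\phi_0)$ and $p^*=(0,0,2\partial_h\phi_h|_{h=0})$. These fields do not depend on $x_3$. The last equation and its derivative in $h$ show that, for compactly supported $\varphi$,
\[
a_\Omega(u^*,\varphi)=0,\qquad a_\Omega(\varphi,p^*)+2\int_\Dsf\nabla u^*:\nabla\varphi\,dx=0 .
\]
Take $u_D=(1-\zeta)u^*$, and define $u_d\in V$ by
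\[
2\int_\Dsf\nabla u_d:\nabla\varphi\,dx=a_\Omega(\varphi,\zeta p^*)+2\int_\Dsf\nabla u^*:\nabla\varphi\,dx\quad\text{for all }\varphi\in V .
\]
Then $u_0=u^*$ and $p_0=\zeta p^*$. The function $u_d$ is harmonic in $B_{1/2}$, so the data are smooth near $x_0=0$.

Let $\omega\subset B_1\setminus K^\Omega$ have positive measure, and write $\lambda=\lambda(0)$. We have $p^*_\eps=\eps^\lambda(p^*+2\lambda'(0)\ln\eps\;u^*)$ and $U_\eps=\eps^\lambda U$, where $U$ solves \eqref{eq:U} with $\eps=1$. Theorem~\ref{thm:lead} gives
\[
\cJ(\Omega\cup\eps\omega)-\cJ(\Omega)=2\lambda'(0)\,c\;\eps^{1+2\lambda}\ln\eps+O(\eps^{1+2\lambda}),\qquad c=\int_\omega\VC_\Delta\epsb(u^*+U):\epsb(u^*)\,dz .
\]
Testing \eqref{eq:U} with $U$ shows that
\[
c=\int_\omega\VC_\Delta\epsb(u^*+U):\epsb(u^*+U)\,dz+\int_{\VR^3}\VC_K\epsb(U):\epsb(U)\,dz .
\]
On $\omega$ the tensor $\VC_\Delta$ is positive definite and $\epsb(u^*)\ne0$ almost everywhere. Hence $c>0$.
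\end{example}

\subsection{Smooth interface and boundary points}

A conical point is called \emph{flat} if the four sets of its model cone are invariant under the translations along one hyperplane. Interior points of a phase and points of a smooth interface inside $\Dsf$ are flat. So are smooth points of $\partial\Dsf$ near which the phase, the boundary condition and $\chi_{\Gamma^m}$ do not change.

\begin{theorem}\label{thm:flat}
Let Assumption~\ref{ass} hold and let all $x_i$ be flat. Then $\cE_i=\{d,d+1,\dots\}$, and there are numbers $c_{i,k}$ such that, for every $\delta\in(0,1)$,
\[
\Big|\cJ(\Omega_t)-\cJ(\Omega)-\sum_{i=1}^N\sum_{k=d}^{2d-1}c_{i,k}\,\eps_i^k\Big|\le C_\delta\,\eta^{2d-\delta}e^2
\]
with a uniform constant. In particular, the first and second topological derivatives exist at every flat point.
\end{theorem}

\begin{proof}
We use the standard regularity theorem for coercive systems \cite[Chapter~4]{McL}. If the coefficients and data are smooth up to a smooth interface from either side, or up to a smooth Dirichlet or Neumann boundary, then so is every $H^1$ solution.

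A function $u$ as in Definition~\ref{def:exp} lies in $H^1(K_1)$, and by density it solves its equation across the vertex. It is thus smooth up to the hyperplane from either side. Comparing it with its Taylor expansion at $0$ shows that it is a polynomial on each side. Hence $\lambda\in\VN$, which gives $\cI_i=d/2+\VN_0$ and $\cE_i=d+\VN_0$.

The same regularity theorem applies first to $u_0$ and then to $p_0$. So the expansions of $t_i^{-d/2}E_i\cD v_0$ and $t_i^{-d/2}\sF_i$ contain no logarithms. By Proposition~\ref{prop:series}(ii), the expansions of $\cN_i$ and $\cQ_i$ contain none below order $d$. Hence $\sj_i$ contains none below order $2d$. All other terms of \eqref{eq:series} have degree at least $2d$. Apply Theorem~\ref{thm:main} with $\sigma=2d-\delta$.
\end{proof}

\subsection{Interior points}

Suppose now that $\Phi_i(y)=x_i+y$ and that each ball $B_{2r_i}(x_i)$ lies in $\Omega$ or in $\Dsf\setminus\Omega$. Let $\mathsf A_i(\xi)$ be the acoustic tensor at $x_i$, that is,
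\[
\mathsf A_i(\xi)a=\tfrac12\big(\VC_\Omega(x_i)(a\otimes\xi+\xi\otimes a)\big)\xi .
\]
Let $\bar g_i=\int_{\Xi_i}g\,dx$ be the net force added by the $i$-th inclusion. Put $L(t)=0$ for $d\ge3$. For $d=2$ put
\begin{equation}\label{eq:L}
L(t)=\sum_i\frac{\ln(1/t_i)}{4\pi^2}\int_{|\xi|=1}\Big(\gamma_f\,\bar g_i\cdot\mathsf A_i(\xi)^{-1}\bar g_i+\gamma_g\,|\mathsf A_i(\xi)^{-1}\bar g_i|^2\Big)\,dS(\xi).
\end{equation}

\begin{theorem}\label{thm:int}
Let Assumption~\ref{ass} hold with interior points and charts as above.
\begin{itemize}
\item[(i)] Estimate \eqref{eq:main} holds for $\cJ(\Omega_t)-L(t)$ in place of $\cJ(\Omega_t)$, with integer exponents and constant $P_\alpha$.
\item[(ii)] Let $f_1,f_2,u_d$ be real analytic on an open set $O\subset\Dsf\setminus\partial\Omega$, and let all $U_i$ lie in a fixed compact subset of $O$. Then there are $\rho,C>0$, independent of $N$, $x_i$, $r_i$ and $\omega_i$, with the following property. The function $\cJ(\Omega_t)-\cJ(\Omega)-L(t)$ extends holomorphically to $\{\max_i|t_i|<\rho\}$ and is bounded there by $C\sum_ir_i^d$. In particular the series in (i) converges there.
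\item[(iii)] For $N=1$ we have $\cJ(\Omega_t)-\cJ(\Omega)=c_d\eps^d+c_{d+1}\eps^{d+1}+o(\eps^{d+1})$ with
\begin{align*}
c_d&=\int_\omega\big(j_0+\VC_\Delta\epsb(U):\epsb(p_0)\big)\,dz+\gamma_g\int_{\VR^d}|\nabla U|^2\,dz,\\
c_{d+1}&=\int_\omega\Big(\nabla j_0\cdot z+\VC_\Delta[\nabla\epsb(u_0)z]:\epsb(P)+\VC_\Delta\epsb(U):[\nabla\epsb(p_0)z]+g\cdot(\gamma_fU-P)\Big)\,dz .
\end{align*}
Here $j_0,u_0,p_0,g$ and their derivatives are evaluated at $x_1$. The functions $U,P$ vanish at infinity and solve \eqref{eq:U}, \eqref{eq:P} with $\nabla u_0(x_1)z$ and $\nabla p_0(x_1)z$ in place of $u^*_\eps$ and $p^*_\eps$. For this item it suffices that $u_0,p_0\in C^2$ and $f_1,f_2\in C^1$ near $x_1$.
\end{itemize}
\end{theorem}

\begin{proof}
In $U_i$ the coupled system has constant coefficients. For $|\xi|=1$ its symbol and the inverse are
\begin{equation}\label{eq:symbol}
\mathbb S(\xi)=\begin{pmatrix}2\gamma_g\Id&\mathsf A_i^\top\\ \mathsf A_i&0\end{pmatrix},\qquad
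\mathbb S(\xi)^{-1}=\begin{pmatrix}0&\mathsf A_i^{-1}\\ \mathsf A_i^{-\top}&-2\gamma_g\mathsf A_i^{-\top}\mathsf A_i^{-1}\end{pmatrix}.
\end{equation}
Only two such systems occur. We use the following classical facts about them; see \cite{Jo} and \cite[Chapter~11]{Mi}. There is an even, symmetric fundamental matrix $\Psi$ that is analytic away from $0$, and convolution with $\nabla^2\Psi$ is bounded on $L_2(\VR^d)$. For $d\ge3$ it is homogeneous of degree $2-d$. For $d=2$,
\[
\Psi(ty)=\Psi(y)+\ln(1/t)\,\mathbb M,\qquad\mathbb M=\frac1{4\pi^2}\int_{|\xi|=1}\mathbb S(\xi)^{-1}\,dS(\xi).
\]
Solutions of the homogeneous system in $B_1$ satisfy $|\partial^\gamma v(0)|\le C^{|\gamma|+1}\gamma!\,\|v\|_{L_2(B_1)}$.

Replace $\cG_i$ by $\cG_i^\circ s=\cD\big(r_i^{2-d}\Psi(\cdot/r_i)*(s_0-\Div s_1)\big)|_{U_i}$. This operator is symmetric and uniformly bounded, and $\cG_i-\cG_i^\circ$ maps into the range of $\Pi_i$. So Lemma~\ref{lem:K} remains true. With $\eps=\eps_i$, the new operator $\cN_i$ is
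\[
\cN_is=\big(\eps^2\Psi*s_0-\eps\Psi*\Div s_1,\ \eps\nabla\Psi*s_0-\nabla\Psi*\Div s_1\big)+\eps^2\ln(1/t_i)\,\mathcal Ps .
\]
Here $\mathcal P=0$ for $d\ge3$, and $\mathcal Ps=(\mathbb M\int_{\omega_i}s_0\,dz,0)$ for $d=2$.

The old and the new $\cN_i$ differ by $T_i(\cG_i-\cG_i^\circ)T_i^\top$, which tends to zero. So $\cN_i(0)$ is unchanged, and $\Id+\bB\cN_i(0)$ is invertible. Since $\bB\mathcal P=0$, the new $\cQ_i$ is holomorphic and uniformly bounded in a uniform disc $|t_i|<\rho$. In particular \eqref{eq:series} holds with the new operators for $\eta<\rho$. The derivative estimates, applied to $v$ and $\nabla v$, show that $t_i^{-d/2}T_i$ is also holomorphic and uniformly bounded in such a disc.

Since $\mathcal P\bB=0$, we have $\mathcal P\cQ_i=\mathcal P$. For $d=2$ the operator $\mathcal P$ therefore contributes to $\sj_i$ the term
\[
-\tfrac12\eps^2\ln(1/t_i)\langle\sF_i,\mathcal P\sF_i\rangle=-\tfrac12\ln(1/t_i)\,(\gamma_f\bar g_i,-\bar g_i)\cdot\mathbb M\,(\gamma_f\bar g_i,-\bar g_i).
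\]
By \eqref{eq:symbol} this is the $i$-th summand $L_i$ of \eqref{eq:L}. For $d\ge3$ put $L_i=0$.

ad (i): The functions $v_0$ and $g$ are smooth in $U_i$. Hence the expansions of $\sj_i-L_i$, $\sm_i$ and $\cZ_i$ contain no logarithms, and the proof of Theorem~\ref{thm:main} applies for $\eta<\rho$. For $\eta\ge\rho$ the estimate is immediate, because the cost difference, $L(t)$ and the finite sum are all $O(e^2)$.

ad (ii): By analytic elliptic regularity, $v_0$ is analytic in $O$. After decreasing $\rho$, the functions $t_i^{-d/2}E_i\cD v_0$ and $t_i^{-d/2}E_i\sg$ are holomorphic for $|t_i|<\rho$ and bounded by $Cr_i^{d/2}$. So $\sj_i-L_i$, $\sm_i$ and $\cZ_i$ are holomorphic, with bounds $C|t_i|^dr_i^d$, $C|t_i|^dr_i^{d/2}$ and $C|t_i|^d$ respectively. Decrease $\rho$ again so that $\|\cZ\cK\|\le\frac12$, and let $n\to\infty$ in \eqref{eq:series}.

ad (iii): Both $L$ and the terms of \eqref{eq:series} other than $\sj_1$ are $o(\eps^{d+1})$. Under the stated regularity,
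\[
\eps^{-d/2}\sF=F(x_1)+\eps\nabla F(x_1)z+o(\eps),\qquad
\cN\cQ=\cN(0)\cQ(0)+\eps\,\cQ(0)^\top\cN'\cQ(0)+o(\eps),
\]
where $\cN's=(-\Psi*\Div s_1,\nabla\Psi*s_0)$. Let $s=\cQ(0)F(x_1)$. Then $s_0=(\gamma_fg,-g)(x_1)$ and $(U,P)=\Psi*\Div s_1$. Consequently
\[
-\cN(0)s=(0,\nabla(U,P)),\qquad-\tfrac12\langle s,\cN's\rangle=\int_\omega g(x_1)\cdot(\gamma_fU-P)\,dz .
\]
Inserting this into \eqref{eq:three} and using the symmetry of $\cN(0)\cQ(0)$ gives $c_{d+1}$. The formula for $c_d$ follows by eliminating $P$ as in the proof of Theorem~\ref{thm:lead}.
\end{proof}

\begin{remark}
In the cases covered by \cite{BS}, the numbers $c_d/|\omega|$ and $c_{d+1}/|\omega|$ are the two derivatives computed there. For a planar isotropic background with Lam\'e constants $\lambda_L,\mu_L$, the $i$-th summand of \eqref{eq:L} is
\[
\frac{|\bar g_i|^2}{4\pi}\,\ln\frac1{t_i}\,\Big[\gamma_f\Big(\frac1{\mu_L}+\frac1{\lambda_L+2\mu_L}\Big)+\gamma_g\Big(\frac1{\mu_L^2}+\frac1{(\lambda_L+2\mu_L)^2}\Big)\Big].
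\]
If the bracket, $g(x_i)$ and $|\omega_i|$ are nonzero, the third scale in the plane is therefore $\eps^4\ln\eps$.
\end{remark}

\section{Conclusion}

For locally smooth data, the cost \eqref{eq:cost} has a topological expansion of every order at every conical point. The exponents are determined by the model cones. Under Assumption~\ref{ass}, the remainder estimate does not deteriorate as the number of inclusions grows. The scales $\eps^d$ and $\eps^{d+1}$ of \cite{BS} persist on smooth interfaces and boundaries. At an edge, an inclusion can change the cost by much more than its volume, and gradient tracking can add a logarithmic factor.

The results have three restrictions. Both tensors are positive definite, so voids and rigid inclusions are not covered. At a curved interface or boundary the inclusion is dilated in a straightening chart, and cusps are excluded. Convergence of the series is proved only at interior points; at the other conical points the expansion is asymptotic.

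\end{document}
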